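\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\W}{\mathbf W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\old}{\mathrm{old}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\erel}{\epsilon_{\mathrm{rel}}}

\title{Learning and Forgetting by Counting:\\ A Short Proof of the Separation between\\ Self-Distillation and Supervised Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a graph model of chain-of-thought reasoning, Uemura and Suzuki proved that self-distillation (SD) learns successive tasks without forgetting, whereas supervised fine-tuning (SFT) erases the old solutions that conflict with a new task. The hardest part of their proof is a high-probability last-iterate analysis of stochastic gradient descent on a loss with no finite minimizer. We give a short, self-contained proof of all four theorems that make up this separation. (i)~A deterministic inequality for exponentiated logits replaces the last-iterate analysis. (ii)~One count of favorable samples then supplies all the concentration needed for both methods. (iii)~For step sizes of order $j^{-\nu}$, the same argument improves the SFT error after $n$ steps from $\widetilde O(n^{-\nu})$ to the optimal order $n^{-(1-\nu)}$, and it also covers constant step sizes.
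\end{abstract}

\section{Introduction}
Fine-tuning a language model on a new task can damage what the model already does well. Experiments indicate that the damage is smaller under on-policy self-distillation (SD), where the model imitates a copy of itself that has seen a hint, than under supervised fine-tuning (SFT) on demonstrations \citep{shenfeld,hubotter}. \citet{us} proved such a separation for a softmax policy on a chain-of-thought (CoT) graph. Their main result has two halves: SD does not forget (their Theorem~3), and SFT does (their Theorem~4). Each half rests on a single-task guarantee (their Theorems~1 and~2).

Most of the difficulty lies on the SFT side. A node can have several correct successors, so its label stays random throughout training, and the probability of a wrong successor need not decrease at each step. Uemura and Suzuki control this probability through the excess cross-entropy. This requires a finite comparator, smoothness, a sub-Gaussian bound on the gradient noise, estimates of step-size sums, and an adaptation of the last-iterate argument of \citet{liu}.

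Our objective is to avoid the loss altogether. The loss also measures how mass is divided among the correct successors, which the theorems do not ask about. We use instead the identity
\[
 e^{-z_v}p_v=1/Z,\qquad p=\operatorname{softmax}(z),\quad Z=\textstyle\sum_i e^{z_i}.
\]
To first order, the model-dependent part of a gradient step therefore adds the same amount to every $e^{-z_v}$, and it cancels when a wrong successor is compared with the correct ones. What remains is a gain each time the sample contains the currently least likely correct successor. It suffices to count these samples.

\paragraph{Summary of contributions}
\begin{itemize}
\item We prove Theorems~1--4 of \citet{us}, under the same numbers, from three short lemmas. The original argument uses twenty-one lemmas, a proposition, and the analysis of \citet{liu}. We import none of these results.
\item The new ingredient is Lemma~\ref{lem:key}, which holds for every sequence of labels. It removes stochastic convex optimization from the proof and sharpens Theorems~\ref{thm:sft} and~\ref{thm:forget}.
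\item For SD we keep the original strategy: frozen interior transitions, growing odds, and a shortest route between clusters. We shorten it by obtaining learning and retention from one inequality and by using an unweighted count. The division of old paths and the transfer of logits in Theorem~\ref{thm:forget} are also ideas of Uemura and Suzuki.
\end{itemize}
We do not revisit their complementary results on realizability and on restarts from intermediate states.

\subsection{Related work}
\paragraph{Reasoning graphs and last iterates.}
The clustered graph model goes back to \citet{kim}. \citet{wei} studied SFT for graph search under gradient flow. \citet{garrigos} and \citet{schliserman} gave recent last-iterate bounds for smooth convex problems; like that of \citet{liu}, these concern the excess loss. \citet{nacson} proved convergence with a fixed step size on separable data, a setting that excludes several labels for one input.

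\paragraph{Dynamics of softmax logits.}
Two works are closest to Lemma~\ref{lem:key}. \citet[Proposition~3.3]{benhaim} expressed the cross-entropy gradient flow through an integral involving $1/Z$. This amounts to solving a linear equation for $e^{-z_v}$, the variable used here. \citet{zucchet} derived a $1/t$ rate for gradient flow toward a target that is uniform on its support. Using a diffusion approximation, they found that label noise creates a floor in the loss without slowing the mean logits at leading order. Theorem~\ref{thm:sft} proves a statement of this kind for discrete steps and nonuniform targets. We also use conservation of the sum of the logits, a standard fact for softmax policies \citep[e.g.,][]{lattimore}.

\section{Problem Setup}
The model and assumptions are those of \citet{us}. We give names to their implicit constants.

\subsection{Continual learning on a CoT graph}
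Let $G=(V,E)$ be a finite directed acyclic graph whose nodes are partitioned into $K$ clusters. A node with an edge into another cluster is a \emph{boundary} node, and all other nodes are \emph{interior}. Inter-cluster edges end at interior nodes.

Task $\ell\in\{1,\dots,L\}$ has a nonzero input $x_\ell\in\{0,1\}^d$, an interior start $y_{\ell,0}$, and a terminal cluster $\tilde C_\ell$ that no edge leaves. Different tasks have different terminal clusters. We exclude the trivial case $y_{\ell,0}\in\tilde C_\ell$. A parameter $\W\in\mathbb R^{d\times|E|}$ defines logits and transition probabilities by
\[
 z^\ell_{u,v}=x_\ell^\top\W e_{u,v},\qquad
 \pi_\W(\cdot\mid u,x_\ell)=\operatorname{softmax}(z^\ell_{u,\cdot}),
\]
where $e_{u,v}$ is the one-hot vector of the edge $(u,v)$. A \emph{rollout} runs this chain from $y_{\ell,0}$. The stopping rule is implicit in the source; we allow any fixed set of stopping nodes, possibly depending on the task, that contains every sink and no boundary node. A rollout is \emph{correct} if it ends in $\tilde C_\ell$, and $\Pi_\ell(\W)$ denotes the probability of this event.

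Let $\cP_\ell\neq\emptyset$ be the set of correct paths and $E_\ell$ the set of their inter-cluster edges. Let $\cU_\ell$ be the set of sources of all edges on correct paths, and $\cA_\ell(u)$ the set of successors of $u$ on those paths. A source of an edge of $E_\ell$ is called \emph{valid}. The \emph{relevant starts} are $y_{\ell,0}$ and the heads of the edges of $E_\ell$. Finally, $M$ is the largest number of valid nodes in one cluster, over all tasks.

\begin{assumption}[Compatible transitions]\label{ass:one}
At most one edge of $E_\ell$ leaves any node. If edges of $E_\ell$ and $E_r$ leave the same node and $\langle x_\ell,x_r\rangle\ne0$, then they coincide.
\end{assumption}
In particular, $|E_\ell|\le KM$.

\subsection{Pre-training and fine-tuning}
\begin{assumption}[Pre-trained diversity]\label{ass:two}
There are constants $C_0$ and $c\in(0,1]$ such that the following holds under $\W^{(0)}$ for each task. From a relevant start in a cluster that has valid nodes, the chain reaches a boundary node almost surely. The first one reached is invalid with probability at most $C_0\epsilon_1$, and equals any given valid node of the cluster with probability at least $c/M$. Each inter-cluster edge has transition probability at least $c\epsilon_2$.
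\end{assumption}
The source takes $\epsilon_1$ and $\epsilon_2$ sufficiently small. We use only $0<\epsilon_2\le1/8$.

\paragraph{Fine-tuning settings}
The tasks are trained in order. Step $j$ on task $\ell$ draws $B$ independent uniform \emph{teacher paths} from $\cP_\ell$ and takes a gradient step of size $\eta_j$, where
\[
 \eta_-j^{-\nu}\le\eta_j\le\eta_+j^{-\nu},\qquad \eta_->0,\quad \nu\in[0,1).
\]
The SFT loss is the average negative log-likelihood of the teacher paths.

For SD, the inter-cluster edges of a teacher path form a \emph{hint}. Fix $\erel\in(0,1)$ and put $\beta=\log(1/\erel)$. A hint edge $(u,v)$ gives a path weight $1$ if the path uses $(u,v)$, weight $\erel$ if it leaves $u$ by another edge, and weight
\[
 \bar\chi_u=\pi_\W(v\mid u,x_\ell)+\erel\bigl(1-\pi_\W(v\mid u,x_\ell)\bigr)
\]
if it avoids $u$. The \emph{teacher} is the rollout law reweighted by the product of these weights. Each hint is paired with an independent rollout of the current model. The SD loss sums $\KL(\text{model}\,\|\,\text{teacher})$ for the next-step distributions along that rollout, and averages over the batch. Rollouts and teachers are held fixed in differentiation.

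\section{Main results}
Throughout, $\delta\in(0,1)$, $n\ge1$ and $\nu\in[0,1)$. The original statements require $\nu\in[0,1/2)$ for SD and $\nu\in(0,1/2)$ for SFT.

\subsection{Single-task learnability}
\paragraph{SD as on-policy training}
With $[t]^+=\max\{t,0\}$, set
\begin{gather*}
 \rho_\ell=\frac{(c/M)^K(c\epsilon_2)^{K-1}}{|\cP_\ell|}
 =\frac{e^{-\Theta(K\log(1/\epsilon_2))}}{M^K|\cP_\ell|},\\
 \xi_{\ell,n}(\delta)=\left(\epsilon_2+\epsilon_2^2\beta
 \left[\rho_\ell n^{1-\nu}-\sqrt{\frac{\log(KM/\delta)}{B}}\,n^{1/2-\nu}\right]^+\right)^{-1}.
\end{gather*}

\begin{theorem}[Single-task learning under SD]\label{thm:sd}
Under Assumptions~\ref{ass:one} and~\ref{ass:two}, run $n$ SD steps on task $\ell$ from $\W^{(0)}$. With probability at least $1-\delta$,
\[
 \Pi_\ell(\W^{(n)})\ge1-O(KM\epsilon_1)-O\bigl(KM\xi_{\ell,n}(\delta)\bigr).
\]
The implied constants depend only on $C_0$, $c$ and $\eta_-$.
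\end{theorem}

\paragraph{SFT as off-policy learning}
Let $D$ be the largest out-degree, and let $\Delta$ be the largest difference between two task-$\ell$ logits at one node when training on the task begins. Put $h=\eta_+\|x_\ell\|_2^2$ and
\[
 \zeta_{\ell,n}(\delta)=|\cP_\ell|\left(\frac{C_\ell}{n^{1-\nu}}+\frac{8\log(|V|/\delta)}{Bn}\right),
 \qquad C_\ell=\frac{2(1+h)D^2e^{\max\{h,\Delta\}}}{\eta_-}.
\]

\begin{theorem}[Single-task learning under SFT]\label{thm:sft}
Run $n$ SFT steps on task $\ell$ from any parameter. With probability at least $1-\delta$,
\[
 \min_{u\in\cU_\ell}\pi_{\W^{(n)}}(\cA_\ell(u)\mid u,x_\ell)\ge1-\zeta_{\ell,n}(\delta).
\]
\end{theorem}
The original error is $\widetilde O\bigl(|\cP_\ell|\,[\,n^{\nu-1}+\log(e/\delta)/(Bn^\nu)\,]\bigr)$, with a constant that likewise depends on the graph, the input, the step sizes and the initial parameter. Theorem~\ref{thm:sft} implies that bound, because $n\ge n^\nu$ and $\log(|V|/\delta)\le\log(e|V|)\log(e/\delta)$. Remark~\ref{rem:constants} removes the exponential from $C_\ell$ when $\nu>0$, and Remark~\ref{rem:sharp} shows that the exponent $1-\nu$ is optimal.

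\subsection{Continual learning and catastrophic forgetting}
\paragraph{Retention under SD}
The guarantee of Theorem~\ref{thm:sd} survives any amount of training on other tasks.

\begin{theorem}[No forgetting under SD]\label{thm:retain}
Under Assumptions~\ref{ass:one} and~\ref{ass:two}, let $\W^{[r]}$ be the parameter after SD on tasks $1,\dots,r$ for $n_1,\dots,n_r$ steps. Fix $\ell$. With probability at least $1-\delta$,
\[
 \Pi_\ell(\W^{[L]})\ge1-O(KM\epsilon_1)-O\bigl(KM\xi_{\ell,n_\ell}(\delta)\bigr),
\]
with constants as in Theorem~\ref{thm:sd}. Moreover, on every training history,
\[
 \pi_{\W^{[L]}}(v\mid u,x_\ell)\ge\pi_{\W^{[\ell]}}(v\mid u,x_\ell)\qquad\text{for all }(u,v)\in E_\ell.
\]
\end{theorem}

\paragraph{Forgetting under SFT}
Fix an old task and a new task. Let $\W_\new^{(n)}$ be the result of $n$ SFT steps on the new task from an arbitrary parameter $\W_\new^{(0)}$. A path in $\cP_\old$ is \emph{conflicted} if it has an edge $(u,w)$ with $u\in\cU_\new$ and $w\notin\cA_\new(u)$. Let $\theta$ be the fraction of conflicted paths. Let $\mathfrak C_\old(\phi)$ be the largest total probability, under $\W_\new^{(0)}$ and $x_\old$, of at most $\phi|\cP_\old|$ paths of $\cP_\old$.

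\begin{theorem}[Catastrophic forgetting under SFT]\label{thm:forget}
Suppose $\lambda=\langle x_\old,x_\new\rangle/\|x_\new\|_2^2>0$. With probability at least $1-\delta$,
\[
 \Pi_\old(\W_\new^{(0)})-\mathfrak C_\old(\theta)
 \le\Pi_\old(\W_\new^{(n)})
 \le\mathfrak C_\old(1-\theta)+C_{\mathrm{map}}\,\theta|\cP_\old|\,\zeta_{\new,n}(\delta)^\lambda,
\]
where $C_{\mathrm{map}}$ depends only on the two tasks and $\W_\new^{(0)}$.
\end{theorem}
The last term is
\[
 O\!\left(\theta|\cP_\old||\cP_\new|^\lambda\left[\frac{1+B^{-1}\log(1/\delta)}{n^{1-\nu}}\right]^\lambda\right).
\]
The original statement has $n^\nu$ in place of $n^{1-\nu}$, with $\nu<1/2$ and additional logarithms, and so follows from this one.

\section{Conclusion}
Both halves of the separation reduce to counting. SD gains whenever a hint and a rollout meet at a valid node, and no task can undo the gain. SFT gains whenever a teacher path takes the least likely correct successor, and the resulting suppression of the other edges passes to every task with an overlapping input.

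\paragraph{Future work.}
The proof uses the fact that each edge has its own column of parameters. It would be useful to know whether a similar potential exists when edges share features.

\appendix
\section{Proofs}
A prime denotes a value after one step, and $\mathbf 1_v$ is the indicator vector of $v$.

\subsection{Gradients and update counts}
The first lemma rederives the gradient formulas of \citet{us}. The second is the standard Chernoff bound.

\begin{lemma}[Logit updates]\label{lem:update}
Consider a step of size $\eta$ on task $r$. Fix a node $u$, and write $z=z^\ell_{u,\cdot}$ and $p^r=\pi_\W(\cdot\mid u,x_r)$.
\begin{itemize}
\item[(a)] For SFT, let $f_v$ be the fraction of teacher paths that use $(u,v)$. Then
\[
 z'=z+\eta\langle x_\ell,x_r\rangle\sum_v f_v(\mathbf 1_v-p^r).
\]
\item[(b)] For SD under Assumption~\ref{ass:one}, $z'=z$ unless some edge $(u,v)$ lies in $E_r$. In that case, let $f$ be the fraction of batch elements whose hint contains $(u,v)$ and whose rollout visits $u$. Then
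\[
 z'=z+\eta\beta\langle x_\ell,x_r\rangle f\,p^r_v(\mathbf 1_v-p^r).
\]
\end{itemize}
\end{lemma}
\begin{proof}
By the chain rule, $z'-z$ is $-\eta\langle x_\ell,x_r\rangle$ times the gradient of the loss in $z^r_{u,\cdot}$. The gradient of $\log p^r_v$ is $\mathbf 1_v-p^r$, which gives (a).

For (b), divide the weights of each hint edge $(u,v)$ by $\bar\chi_u$, so that an unvisited source contributes $1$. The reweighted probability of a path is then its probability under the Markov kernel
\[
 q(w\mid u)=p^r_w\,\erel^{\mathbf 1\{w\ne v\}}/\bar\chi_u
\]
at hint sources, with the model's kernel elsewhere. Hence this chain is the teacher. For a variable distribution $p$ at a hint source,
\[
 \KL(p\,\|\,q)=\KL(p\,\|\,p^r)+\beta(1-p_v)+\log\bar\chi_u,
\]
and at other nodes only the first term is present. That term is minimized at $p=p^r$, so its gradient vanishes there. The second term has gradient $-\beta p^r_v(\mathbf 1_v-p^r)$, and the third is held fixed.
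\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Suppose each of $k$ successive events has probability at least $\rho$ given the past. Then at least $k\rho/2$ of them occur, except with probability at most $e^{-k\rho/8}$.
\end{lemma}
\begin{proof}
Let $S$ be the number that occur. Successive conditioning gives $\mathbb E\,2^{-S}\le(1-\rho/2)^k\le e^{-k\rho/2}$. By Markov's inequality, $\mathbb P(S\le k\rho/2)\le(2/e)^{k\rho/2}\le e^{-k\rho/8}$.
\end{proof}
We apply this lemma to batch elements, ordered by step and then by position. Elements of one batch are independent given the earlier steps, so it is enough to bound each probability given those steps.

\subsection{Learning and retention under SD}
\paragraph{Sketch of proof of Theorems~\ref{thm:sd} and~\ref{thm:retain}.}
\begin{itemize}
\item The odds of a correct edge never fall, and they grow additively at each hinted visit.
\item Count these visits, then add up the ways in which a rollout can fail.
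\end{itemize}

\paragraph{Main proof of Theorems~\ref{thm:sd} and~\ref{thm:retain}.}
\begin{proof}
Theorem~\ref{thm:sd} is the case in which the other tasks receive no steps. Write $n=n_\ell$. By Lemma~\ref{lem:update}(b), interior logits never change, so the first-boundary bounds of Assumption~\ref{ass:two} hold at all times. They apply to every relevant start outside $\tilde C_\ell$, since a correct path through it must leave its cluster.

Fix $(u,v)\in E_\ell$. Let $p=\pi_\W(v\mid u,x_\ell)$ and $o=p/(1-p)$. If $v$ is the only successor, then $p\equiv1$ and the edge needs no argument. By Lemma~\ref{lem:update}(b) and Assumption~\ref{ass:one}, a step on task $r$ can change the task-$\ell$ logits at $u$ only if $(u,v)\in E_r$. It then raises no logit other than that of $v$, so $e^t\ge1+t$ gives
\begin{equation}\label{eq:odds}
 o'\ge o\,\bigl(1+\eta\beta\langle x_\ell,x_r\rangle f\,p^r_v(1-p^r_v)\bigr)\ge o.
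\end{equation}
This proves the monotonicity claim, and shows that $p\ge c\epsilon_2$ at all times. For $r=\ell$, since $o(1-p)=p$ and $\|x_\ell\|_2\ge1$, it also gives
\begin{equation}\label{eq:gain}
 o'\ge o+\eta\beta f(c\epsilon_2)^2.
\end{equation}

Take a shortest route of clusters, joined by edges of $E_\ell$, from the starting cluster to the cluster of $u$. It has at most $K-1$ edges. A rollout selects each required first boundary node, ending with $u$, with probability at least $c/M$. It crosses each required edge with probability at least $c\epsilon_2$. Independently, the hint contains $(u,v)$ with probability at least $1/|\cP_\ell|$. Thus each batch element for task $\ell$ contributes to $f$ with conditional probability at least $\rho_\ell$.

If $Bn\rho_\ell^2\le\log(KM/\delta)$, then $\xi_{\ell,n}(\delta)=1/\epsilon_2\ge1$ and the accuracy bound is trivial. Otherwise $\rho_\ell\le1/8$ gives $e^{-Bn\rho_\ell/8}\le\delta/(KM)$. By Lemma~\ref{lem:count} and a union bound, with probability at least $1-\delta$ the $n$ values of $f$ sum to at least $n\rho_\ell/2$ for every edge of $E_\ell$. Since $\eta_j\ge\eta_-n^{-\nu}$, \eqref{eq:odds} and~\eqref{eq:gain} show that at the end of all training
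\[
 1-p\le\frac1o\le\Bigl(c\epsilon_2+\tfrac12\eta_-c^2\epsilon_2^2\beta\rho_\ell n^{1-\nu}\Bigr)^{-1}=O\bigl(\xi_{\ell,n}(\delta)\bigr).
\]

A rollout passes from one relevant start to the next, and so reaches $\tilde C_\ell$, unless one of two things happens. Either its first boundary node after some relevant start is invalid, or it misses the edge of $E_\ell$ at some valid node. There are at most $KM+1$ relevant starts and $KM$ valid nodes. By the Markov property and a union bound, the failure probability is at most $(KM+1)C_0\epsilon_1+O(KM\xi_{\ell,n}(\delta))$.
\end{proof}

\subsection{Single-task learning under SFT}
\paragraph{Sketch of proof of Theorem~\ref{thm:sft}.}
\begin{itemize}
\item Bound the probability of a wrong successor in terms of the total weight given to the currently least likely correct successor (Lemma~\ref{lem:key}).
\item That successor is known before the batch is drawn, so Lemma~\ref{lem:count} applies.
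\end{itemize}

\begin{lemma}[Suppression of an unused label]\label{lem:key}
Let $A$ be a nonempty set of coordinates and let $w\notin A$. Suppose
\[
 z^{(j)}=z^{(j-1)}+X^{(j)}-a_j\operatorname{softmax}(z^{(j-1)}),\qquad a_j=\sum_vX^{(j)}_v\le h,
\]
where $X^{(j)}\ge0$ is supported on $A$. Let $m^{(j)}$ be the mean of $z^{(j)}$ over $A$, and let $v_j$ minimize $z^{(j-1)}$ over $A$. If $\kappa\ge e^h$ and $\kappa\ge\exp(z^{(0)}_w-z^{(0)}_v)$ for all $v\in A$, then
\[
 \exp\bigl(m^{(n)}-z_w^{(n)}\bigr)\ge\frac1{\kappa(1+h)|A|}\sum_{j=1}^nX^{(j)}_{v_j}.
\]
\end{lemma}
\begin{proof}
A step preserves the sum of the logits and raises none outside $A$, so $m$ is nondecreasing. Define
\[
 \Phi=\kappa e^{-z_w}-\frac1{|A|}\sum_{v\in A}e^{-z_v},
\]
which is nonnegative initially. Consider step $j$, with $Z=\sum_ie^{z_i}$ and $p_i=e^{z_i}/Z$. Since $1+t\le e^t\le1+\kappa t$ on $[0,h]$ and $e^{-z_i}p_i=1/Z$,
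\[
 e^{-z'_w}\ge e^{-z_w}+\frac aZ,\qquad
 e^{-z'_v}\le e^{-X_v}e^{-z_v}+\frac{\kappa a}Z\quad(v\in A).
\]
The terms containing $Z$ cancel in $\Phi$, leaving
\[
 \Phi'-\Phi\ge\frac1{|A|}\sum_{v\in A}\bigl(1-e^{-X_v}\bigr)e^{-z_v}
 \ge\frac{X_{v_j}}{(1+h)|A|}\,e^{-m^{(n)}}.
\]
For the last inequality, keep only the term $v=v_j$, and use $1-e^{-t}\ge t/(1+t)$ and $z_{v_j}\le m^{(j-1)}\le m^{(n)}$. Now sum over $j$ and use $\Phi^{(n)}\le\kappa\exp(-z_w^{(n)})$.
\end{proof}

\paragraph{Main proof of Theorem~\ref{thm:sft}.}
\begin{proof}
For $u\in\cU_\ell$, let $z$ be the final task-$\ell$ logit vector at $u$ and $m$ its mean over $A=\cA_\ell(u)$. Put $Q_u=\sum_{w\notin A}e^{z_w-m}$. Since $\sum_ie^{z_i}\ge e^m$, the probability of a successor outside $A$ is at most $\min\{1,Q_u\}$. It is therefore enough to show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:gap}
 \min\{1,Q_u\}\le\zeta_{\ell,n}(\delta)\qquad\text{for all }u\in\cU_\ell.
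\end{equation}
We may assume $Bn\ge8|\cP_\ell|\log(|V|/\delta)$, as otherwise $\zeta_{\ell,n}(\delta)>1$.

By Lemma~\ref{lem:update}(a), Lemma~\ref{lem:key} applies at $u$ with $X^{(j)}=\eta_j\|x_\ell\|_2^2f^{(j)}$ and $\kappa=e^{\max\{h,\Delta\}}$. Here $a_j\le h$ because a path leaves $u$ at most once. Break ties in a fixed order, so that $v_j$ is determined before batch $j$ is drawn. The edge $(u,v_j)$ lies on a correct path, so each teacher path in that batch uses it with conditional probability at least $1/|\cP_\ell|$. By Lemma~\ref{lem:count}, except with probability at most $\delta/|V|$,
\[
 \sum_{j=1}^nX^{(j)}_{v_j}\ge\eta_-n^{-\nu}\sum_{j=1}^nf^{(j)}_{v_j}\ge\frac{\eta_-n^{1-\nu}}{2|\cP_\ell|}.
\]
Applying Lemma~\ref{lem:key} to each of the at most $D$ wrong successors gives $Q_u\le C_\ell|\cP_\ell|/n^{1-\nu}$. A union bound over $u$ proves~\eqref{eq:gap}.
\end{proof}

\subsection{Catastrophic forgetting under SFT}
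\paragraph{Sketch of proof of Theorem~\ref{thm:forget}.}
\begin{itemize}
\item An unconflicted path is never updated.
\item A conflicted path has an edge controlled by~\eqref{eq:gap}, and this bound passes to the old input.
\end{itemize}

\paragraph{Main proof of Theorem~\ref{thm:forget}.}
\begin{proof}
Suppose $\gamma\in\cP_\old$ meets a path of $\cP_\new$, and let $u$ be the last node of $\gamma$ that lies on any such path. Both terminal clusters are reachable from $u$, so $u$ belongs to neither. Hence $u\in\cU_\new$, and $\gamma$ continues to a node $w$. By the choice of $u$, we have $w\notin\cA_\new(u)$, so $\gamma$ is conflicted.

It follows that no logit along an unconflicted path is ever updated. The total probability $R$ of these paths is therefore constant, and the definition of $\mathfrak C_\old$ gives
\[
 \Pi_\old(\W_\new^{(0)})-\mathfrak C_\old(\theta)\le R\le\mathfrak C_\old(1-\theta).
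\]
This proves the lower bound.

For an edge $(u,w)$ with $u\in\cU_\new$ and $w\notin\cA_\new(u)$, let $g^\ell$ be $z^\ell_{u,w}$ minus the mean of $z^\ell_{u,\cdot}$ over $\cA_\new(u)$, for $\ell\in\{\old,\new\}$. By Lemma~\ref{lem:update}(a), $g^\old-\lambda g^\new$ is constant during training. Choose $C_{\mathrm{map}}\ge1$ to bound its exponential over all such edges. On the event~\eqref{eq:gap} for the new task,
\[
 \pi_{\W_\new^{(n)}}(w\mid u,x_\old)\le\min\{1,e^{g^\old}\}
 \le C_{\mathrm{map}}\min\{1,e^{g^\new}\}^\lambda
 \le C_{\mathrm{map}}\,\zeta_{\new,n}(\delta)^\lambda.
\]
Each of the $\theta|\cP_\old|$ conflicted paths contains such an edge. Adding their probabilities to $R$ proves the upper bound.
\end{proof}

\subsection{Constants and sharpness}
The four theorems are now proved. The following remarks are not needed for them.

\begin{remark}[Removing the exponential constant]\label{rem:constants}
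Let $\nu>0$, and choose an integer $j_0\ge1$ with $\eta_j\|x_\ell\|_2^2\le1/2$ for $j>j_0$. Theorems~\ref{thm:sft} and~\ref{thm:forget} remain true with $\zeta_{\ell,n}(\delta)$ replaced by
\[
 \bar\zeta=32\max\{1,\eta_-^{-1}\}\,|\cP_\ell|\left(\frac{D^2+\Delta+(1+h)j_0}{n^{1-\nu}}+\frac{\log(2|E|/\delta)}{Bn}\right).
\]
\end{remark}
\begin{proof}
We prove~\eqref{eq:gap} with $\bar\zeta$, and may assume $\bar\zeta<1$. Then $n>32j_0$, so the steps after $j_0$ split into two consecutive blocks, each of length at least $n/4$. Put $S=\eta_-n^{1-\nu}/(8|\cP_\ell|)$, so that $S\ge\Delta+hj_0$. Apply Lemma~\ref{lem:count} at most $2|E|$ times. With probability at least $1-\delta$, at every $u\in\cU_\ell$, the sum of $X^{(j)}_v$ over the first block is at least $S$ for each $v\in\cA_\ell(u)$, and the sum of $X^{(j)}_{v_j}$ over the second block is at least $S$.

We use an order-preservation argument of a kind familiar for softmax policy gradients \citep{agarwal}. For a correct $v$ and a wrong $w$, the gap $g=z_w-z_v$ satisfies
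\[
 g'=g-X_v+ap_v(1-e^g).
\]
Thus $g\le\Delta+hj_0$ at time $j_0$. Afterwards $a\le1/2$ and $1-e^g\le-g$ give $g'\le[g]^+-X_v$. Hence $g\le0$ at the end of the first block. Lemma~\ref{lem:key} now applies to the second block with $1/2$ in place of $h$ and with $\kappa=2$. It gives $Q_u\le3D^2/S\le\bar\zeta$.
\end{proof}

\begin{remark}[Optimality of the rate]\label{rem:sharp}
The exponent $1-\nu$ in Theorem~\ref{thm:sft} cannot be increased.
\end{remark}
\begin{proof}
Let the start have one correct and one wrong successor. Let $p$ be the probability of the correct one and $o$ its odds. With $a=\eta_j\|x_\ell\|_2^2\le h$, Lemma~\ref{lem:update}(a) gives $o'=oe^{2a(1-p)}\le o+2ae^{2h}$. After $n$ steps $o=O(n^{1-\nu})$, and so $1-p=\Omega(n^{\nu-1})$.
\end{proof}

\end{document}
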